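# Changes of Variables That Make the Constraints of a Variational Inequality Linear without Creating Spurious Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract**—A substitution that maps a polytope onto a convex body $U\subset\mathbb R^m$ turns a variational inequality on $U$ into a linearly constrained variational-like inequality. We determine the semialgebraic bodies for which a $C^2$ substitution can be chosen so that, for every smooth monotone operator, all stationary points of the gap function are solutions. They are exactly the bodies whose tangent cones are polyhedral and whose tangent rays leave the body at most quadratically. The substitution can then be taken infinitely differentiable on a cube of dimension $(m+1)(\mu+3)$, where $\mu$ is the largest number of generators required by a tangent cone. For cubes, this bound is asymptotically sharp. After such a substitution, the method of local convex majorants drives the gap of a smooth monotone problem to zero from any initial point.

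**Keywords:** variational-like inequalities, gap function, change of variables, semialgebraic sets, method of local convex majorants

## INTRODUCTION

Let $U\subset\mathbb R^m$ be a convex compact set, and consider the problem of finding $u\in U$ such that

$$Q^{\mathrm T}(u)(v-u)\ge0\quad\forall v\in U.\tag{1}$$

If $F$ maps a set $X\subset\mathbb R^n$ onto $U$ and $G=Q\circ F$, the substitution $u=F(x)$ turns (1) into the variational-like inequality

$$G^{\mathrm T}(x)[F(y)-F(x)]\ge0\quad\forall y\in X.\tag{2}$$

Nurminskii and Shamrai [1] solve (2) by minimizing the gap function

$$\varphi(x)=\max_{y\in X}G^{\mathrm T}(x)[F(x)-F(y)]\tag{3}$$

with the help of local convex majorants. Their convergence theorem assumes that the initial level set contains no stationary points other than solutions. Their numerical example uses a substitution that replaces a quarter of a disk by a triangle, so that the constraints become linear. This suggests a question: *for which sets $U$ can the constraints be made linear so that the assumption of the convergence theorem holds for all monotone problems?*

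Related work treats other classes of substitutions. Linear ones give extended formulations (see [2]), which exist only for polytopes. Polynomial and Nash mappings of a ball or a cube cover very general semialgebraic sets (see [3, 4]), but these constructions do not control stationary points. The closest work is that of Levin, Kileel, and Boumal [5]. They show that a parametrization by a manifold without boundary sends stationary points to stationary points for all cost functions only when the tangent cones of the image are subspaces, which excludes every convex body. Methods for hidden monotone inequalities (see [6]) take the substitution as given.

This paper answers the question for semialgebraic convex bodies and substitutions of class $C^2$ or higher (Theorem 2). The answer is positive, in particular, for every compact set defined by convex polynomial inequalities under the Slater condition, however degenerate the constraints are. Box constraints always suffice. The number of new variables is bounded in terms of $m$ and the tangent cones alone, and for boxes the bound is asymptotically sharp (Theorem 3). Theorem 4 establishes the global convergence of the method of [1] for the resulting monotone problems. The construction is an existence proof, and no claim is made about its conditioning.

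## 1. NOTATION AND DEFINITIONS

A *convex body* is a convex compact set with nonempty interior. Throughout, $U\subset\mathbb R^m$ is a convex body and $X\subset\mathbb R^n$ is a polytope with nonempty interior. The tangent cone $T_U(u)$ is the closed conic hull of $U-u$, and the normal cone $N_U(u)$ is its polar. We write $\nabla F$ for the Jacobi matrix, $f'(x,d)$ for the directional derivative, and $\partial f$ for the subdifferential. A mapping is of class $C^r$ on $X$ if its derivatives up to order $r$ are continuous up to the boundary. A point $x\in X$ is *stationary* if $\varphi'(x,y-x)\ge0$ for all $y\in X$.

Vectors *generate* a cone if it is the set of their nonnegative combinations. Let $\mu=\mu(U)$ be the least number such that every cone $T_U(u)$ is generated by $\mu$ vectors. Interior points show that $\mu\ge m+1$.

We use the standard properties of semialgebraic sets and functions (see [7]): semialgebraic choice, stratification, uniform finiteness, Puiseux expansions, Hölder continuity of continuous functions on compact sets, and the Łojasiewicz inequality. By uniform finiteness, applied to extreme rays modulo the lineality space, $\mu<\infty$ if $U$ is semialgebraic and all its tangent cones are polyhedral.

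We also need two approximation theorems. Let $f$ and $\epsilon>0$ be continuous semialgebraic functions on an open semialgebraic set.

(A1) If $f$ is Lipschitz, there is a Lipschitz semialgebraic $C^1$ function $g$ with $|g-f|\le\epsilon$ (Fischer [8]).

(A2) If $f$ is of class $C^1$, there is a semialgebraic $C^\infty$ function $g$ with $|g-f|+\|\nabla g-\nabla f\|\le\epsilon$ (the Efroymson–Shiota theorem [9]).

## 2. ADMISSIBLE CHANGES OF VARIABLES

**Definition 1.** A $C^2$ mapping $F$ of $X$ onto $U$ is *admissible* if

$$\nabla F(x)T_X(x)=T_U(F(x))\quad\forall x\in X.\tag{4}$$

The left-hand side of (4) is a polyhedral cone contained in the right-hand side. Hence (4) is equivalent to $U-F(x)\subset\nabla F(x)T_X(x)$ and, by polarity, to

$$N_U(F(x))=\{c:\nabla F^{\mathrm T}(x)c\in N_X(x)\}.\tag{5}$$

The next theorem explains the definition. It combines an analogue for polytopes of [5, Theorem 2.4] with Marcotte's argument [10] for the ordinary gap function.

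**Theorem 1.** *For a $C^2$ mapping $F$ of $X$ onto $U$, the following statements are equivalent:*

(i) *for every monotone $C^2$ operator $Q$, all stationary points of (3) solve (2);*

(ii) *the same is true for every constant $Q$;*

(iii) *$F$ is admissible.*

**Proof.** Clearly, (i) implies (ii). For $Q\equiv-c$, a point $x$ is stationary if and only if $\nabla F^{\mathrm T}(x)c\in N_X(x)$, and it is a solution if and only if $c\in N_U(F(x))$. Thus (ii) gives (5).

Assume (iii). For $u=F(x)$ and $v\in U$, set

$$\ell(v)=Q^{\mathrm T}(u)(u-v),\qquad c(v)=Q(u)+\nabla Q^{\mathrm T}(u)(u-v).\tag{6}$$

By monotonicity,

$$\ell(v)\le c^{\mathrm T}(v)(u-v).\tag{7}$$

The derivative $\varphi'(x,z)$ is the maximum of $c^{\mathrm T}(v)\nabla F(x)z$ over the convex compact set $\{v\in U:\ell(v)=\varphi(x)\}$. If $x$ is stationary, the minimax theorem gives a point $v$ of this set with $-\nabla F^{\mathrm T}(x)c(v)\in N_X(x)$. By (5) and (7), $\varphi(x)=\ell(v)\le0$, so $x$ is a solution. ∎

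Suppose that $F$ is admissible. Every $d\in T_U(F(x))$ has the form $\nabla F(x)z$ with $x+tz\in X$ for small $t>0$, and $F(x+tz)=F(x)+td+O(t^2)$. Therefore, at each $u\in U$:

(C1) the cone $T_U(u)$ is polyhedral;

(C2) $\operatorname{dist}(u+td,U)=O(t^2)$ as $t\to+0$ for each $d\in T_U(u)$.

No uniformity in $u$ is required in (C2). Sections 3–5 show that these pointwise conditions are also sufficient when $U$ is semialgebraic.

## 3. THE GENERATORS OF THE TANGENT CONES

In this section, $U$ is semialgebraic, satisfies (C1) and (C2), and contains the origin in its interior. Let $p$ be its Minkowski functional, and put

$$q=p^2,\qquad E(y)=\{(d,t):t\ge q'(y,d)\},\qquad k=(m+1)(\mu+2).$$

Let $B$ be the ball $\|y\|\le2\sqrt m+1$.

**Lemma 1.** *There are Lipschitz semialgebraic mappings $b_i:\mathbb R^m\to\mathbb R^m$ and $\lambda_i:\mathbb R^m\to\mathbb R$, $i=1,\dots,k$, such that the vectors $(b_i(y),\lambda_i(y))$ generate $E(y)$ for every $y\in B$.*

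**Proof.** For $y\in\partial U$, we have $p'(y,d+ty)=p'(y,d)+t$ and $T_U(y)=\{d:p'(y,d)\le0\}$. Hence $E(y)=T_U(y)\times\{0\}+\mathbb R(y,2)$ is generated by $\mu+2$ vectors. By homogeneity, this number suffices for all $y\ne0$. It also suffices for the half-space $E(0)$.

Next, for each $y$ there is $K(y)\ge1$ such that

$$q(y+d)\le q(y)+q'(y,d)+K(y)\|d\|^2\quad\forall d.\tag{8}$$

By homogeneity and the quadratic growth of $q$, it suffices to consider $y\in\partial U$ and small $d$. If $d\in T_U(y)$, then $d=\sum t_id_i$, where the $d_i$ are fixed generators, $t_i\ge0$, and $\sum t_i=O(\|d\|)$. Condition (C2) for the $d_i$ and the convexity of $p$ give $p(y+d)\le1+O(\|d\|^2)$. For general $d$, put $a=p'(y,d)$. Then $d'=(d-ay)/(1+a)$ lies in $T_U(y)$, and

$$p(y+d)=(1+a)p(y+d')\le1+a+O(\|d\|^2).$$

Squaring gives (8).

Let $\|e\|\le1$ and $t=\|y-y_0\|>0$. In the inequality $tq'(y,e)\le q(y+te)-q(y)$, estimate the first term by (8) at $y_0$ and the second by convexity at $y_0$. Since $q'(y_0,\cdot)$ is sublinear, we obtain

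$$q'(y,e)\le q'(y_0,e)+4K(y_0)\|y-y_0\|.\tag{9}$$

Choose $K(y)$ and generators $(e_i(y),\ell_i(y))$ of $E(y)$, $i\le\mu+2$, semialgebraically and with $\|e_i\|\le1$. A semialgebraic mapping is locally Lipschitz outside a subset of smaller dimension. Therefore, $B$ splits into at most $m+1$ semialgebraic sets on each of which all these functions are locally Lipschitz. Fix one such set $S$, and let $f$ be the vector of all the $e_i$ and $\ell_i$.

For $y\in S$, let $\rho(y)$ be the largest $t\in(0,1]$ such that $\|f\|$, $K$, and the Lipschitz constant of $f$ are at most $1/t$ on $\{y'\in S:\|y'-y\|<t\}$. The function $\rho$ is positive, semialgebraic, and 1-Lipschitz, and $\rho^2K\le1$.

Moreover, $\rho^2f$ is 3-Lipschitz on $S$. Indeed, let $\rho(y)\ge\rho(y')$. If $\|y-y'\|\ge\rho(y)$, both values of $\rho^2f$ have norm at most $\|y-y'\|$. Otherwise, the norm of their difference is at most

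$$|\rho^2(y)-\rho^2(y')|\,\|f(y)\|+\rho^2(y')\|f(y)-f(y')\|\le3\|y-y'\|.$$

Extend each component $g$ of $\rho^2f$ to $\mathbb R^m$ by the formula $\inf_{y_0\in S}\{g(y_0)+3\|y-y_0\|\}$. Let $b_i$ and $\lambda_i^0$ be the extensions of $\rho^2e_i$ and $\rho^2\ell_i$. For $y\in B$ and $y_0\in S$, inequality (9) gives

$$q'(y,b_i(y))\le q'(y,b_i(y_0))+C\|y-y_0\|\le\lambda_i^0(y)+(C+7)\|y-y_0\|,$$

where $C$ is independent of $y$ and $y_0$. Set $\lambda_i=\lambda_i^0+(C+7)\operatorname{dist}(\cdot,S)$. The vectors $(b_i(y),\lambda_i(y))$ belong to $E(y)$ for all $y\in B$ and generate it for $y\in S$. Collect them over all the sets $S$, adding zero vectors if necessary. ∎

**Lemma 2.** *There is a continuous semialgebraic mapping $f(y,s)=(\tilde q,\tilde b_1,\tilde\lambda_1,\dots,\tilde b_k,\tilde\lambda_k)$ on $\mathbb R^m\times[0,\infty)$ that is of class $C^\infty$ for $s>0$ and equals $(q,b_1,\lambda_1,\dots,b_k,\lambda_k)$ for $s=0$. For $\|y\|\le2\sqrt m$ and $0<s\le1$, its first derivatives are bounded and*

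$$\tilde b_i^{\mathrm T}\nabla_y\tilde q\le\tilde\lambda_i+O(s),\qquad y^{\mathrm T}\nabla_y\tilde q=2q(y)+O(s).\tag{10}$$

**Proof.** Regard $b_i$ and $\lambda_i$ as functions on the half-space $s>0$, and apply (A1) and then (A2) with $\epsilon=s$. To obtain $\tilde q$, apply (A2) with $\epsilon=s$ to the Moreau envelope

$$\min_{y^*}\{q(y^*)+\|y^*-y\|^2/(2s)\}.$$

The envelope is of class $C^1$ in $(y,s)$. Its gradient in $y$ is $g=(y-y^*)/s\in\partial q(y^*)$, where $y^*$ is the minimizer, and its derivative in $s$ is $-\|g\|^2/2$. The vector $g$ is bounded for bounded $y$, so $y^*=y+O(s)$. Now (10) follows from $g^{\mathrm T}b_i(y^*)\le\lambda_i(y^*)$, valid for small $s$, and Euler's identity $g^{\mathrm T}y^*=2q(y^*)$. ∎

## 4. THE SMOOTHING SUBSTITUTION

The mapping $f$ is not smooth at $s=0$. We correct this by a substitution in $y$ that degenerates only at $s=0$. Making a semialgebraic function differentiable by reparametrization is the idea behind the triangulations of Ohmoto and Shiota [11] and Pawłucki [12]. The use of holomorphic extensions follows Binyamini and Novikov [13]. We need a triangular substitution that preserves the parameter $s$, so we give a complete proof.

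Let $\Omega=[0,1]\times[0,N_1]\times\dots\times[0,N_m]$, where the $N_j$ are positive integers, and write $v=(v_0,\dots,v_m)$. The *cells* of $\Omega$ are its open unit cubes with integer vertices. Put $\langle t\rangle=\operatorname{dist}(t,\mathbb Z)$. Let $D_c(v)$ be the open complex polydisk with center $v$ and radii $c\langle v_j\rangle$.

**Definition 2.** A complex-valued function $g$ on a cell is *slowly varying* if there are $c\in(0,1)$ and $C$ such that, for each $v$ in the cell, $g$ extends holomorphically from the real points of $D_c(v)$ to $D_c(v)$, and $|g|\le C|g(v)|$ there.

By the Schwarz lemma, decreasing $c$ gives $|g-g(v)|\le|g(v)|/2$ on $D_c(v)$. Thus $g$ vanishes either identically or nowhere on the cell and these polydisks. Products of slowly varying functions are slowly varying. So is a finite sum $\sum g_i$, provided that $\sum|g_i|\le C|\sum g_i|$ on the cell.

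**Lemma 3.** *For any finite family of semialgebraic functions $f(y,s)$ on $\mathbb R^m\times\mathbb R$, not necessarily continuous, there exist a matrix $L$ arbitrarily close to the identity, an arbitrarily small $s_0>0$, a box $\Omega$, and a continuous semialgebraic mapping $H:\Omega\to[-1,1]^m$ such that:*

(i) *$H_j$ depends only on $v_0,\dots,v_j$, is nondecreasing in $v_j$, and equals $-1$ for $v_j=0$ and $1$ for $v_j=N_j$;*

(ii) *every pullback $f(LH(v),s_0v_0)$ is slowly varying on every cell.*

**Proof.** We use induction on $m$. For $m=0$, each function either vanishes for small $s>0$ or has the form $s^\alpha g(s^{1/l})$ with $g$ analytic at zero and $g(0)\neq0$. This proves the assertion. Let $m\ge1$.

*Step 1: reduction to polynomials.* Let $\mathcal A$ be a finite set of polynomials in $(y,s,t)$ whose signs define the graphs $t=f(y,s)$. Choose a finite set $\mathcal P$ of nonzero real polynomials in $(y,s)$ as follows. It contains the coordinate functions and the nonzero coefficients, with respect to $t$, of all products of distinct members of $\mathcal A$. In addition, the pattern of vanishing of $\mathcal P$ at a complex point determines the number of distinct roots of each such product. Subresultants provide such a set (see [14]).

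Suppose that the pullbacks of all members of $\mathcal P$ are slowly varying on a cell. Their pattern of vanishing is then constant on the cell and its polydisks. Let $A=\sum A_it^i$ be the product of those members of $\mathcal A$ whose pullbacks are not the zero polynomial in $t$. The degree of $A$ and the number of its distinct roots are constant, so on each $D_c(v)$ these roots are holomorphic functions that never meet. Each factor of $A$ vanishes either identically or nowhere along each root. A root that is real at $v$ is real at all real points of $D_c(v)$.

The value of the pullback of $f$ at $v$ is a root of $A$, since otherwise the graph of $f$ would contain a vertical segment. The signs of $\mathcal A$ are constant along the real part of this root. Hence the root is a holomorphic extension of the pullback.

At a nonzero root $t$, the moduli of the two largest terms $A_it^i$ and $A_jt^j$ differ by a factor of at most $\deg A$. Therefore, throughout $D_c(v)$, the number $\ln|t|$ lies within a bounded distance of one of the numbers $(j-i)^{-1}\ln|A_i(v)/A_j(v)|$ formed from nonzero coefficients. Since $D_c(v)$ is connected, either $t\equiv0$ or $|t|\le C|t(v)|$, with $C$ independent of $v$. Thus it suffices to prove the lemma for $\mathcal P$.

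*Step 2: the last variable.* The function $s=s_0v_0$ is slowly varying. Dividing by powers of $s$, we may assume that $P(\cdot,0)\not\equiv0$ for all $P\in\mathcal P$. Substitute $y=(y'+ze,z)$ with a small generic $e\in\mathbb R^{m-1}$. The leading coefficient in $z$ of $P(\cdot,0)$ is then a nonzero constant, and that of $P$ is a nonzero polynomial $\gamma_P(s)$. Choose $s_1>0$ so that no $\gamma_P$ vanishes on $(0,s_1]$.

The roots $\zeta$ of $P$ in $z$, viewed as an unordered tuple on the Riemann sphere, depend continuously on $(y',s)\in\mathbb R^{m-1}\times[0,s_1]$. For $s>0$ they are finite, and lexicographic ordering makes them semialgebraic functions.

Fix a continuous semialgebraic function $\chi:\mathbb C\to[-1,1]$ that equals the projection onto $[-1,1]$ for $|\zeta|\le2$ and vanishes for $|\zeta|\ge3$. Put $\chi(\infty)=0$. Considering $|\zeta|\le2$ and $|\zeta|>2$ separately, we find that

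$$|z-\chi(\zeta)|+|\chi(\zeta)-\zeta|\le5|z-\zeta|\quad\forall z\in[-1,1].\tag{11}$$

Arrange $-1$, $1$, and the numbers $\chi(\zeta)$ for all roots of all $P$ in nondecreasing order, obtaining $-1=a_0\le\dots\le a_{N_m}=1$. The $a_i$ are continuous semialgebraic functions of $(y',s)$ for $0\le s\le s_1$. Apply the induction hypothesis, with $s_0\le s_1$, to the functions

$$\gamma_P,\quad a_{i+1}-a_i,\quad a_i-\chi(\zeta),\quad\chi(\zeta)-\operatorname{Re}\zeta,\quad\operatorname{Im}\zeta,$$

extended by zero outside $0<s\le s_1$. This gives $L'$ and $H'$. With all these functions evaluated at $(L'H',s_0v_0)$, put

$$H_m=a_i+(v_m-i)(a_{i+1}-a_i)\quad\text{for }i\le v_m\le i+1,\qquad L=\begin{pmatrix}L'&e\\0&1\end{pmatrix}.$$

Property (i) holds.

Fix a cell with $i<v_m<i+1$ and a root $\zeta$. The sign of $a_i-\chi(\zeta)$ is constant on the cell. If it is nonnegative, write

$$H_m-\zeta=(v_m-i)(a_{i+1}-a_i)+[a_i-\chi(\zeta)]+[\chi(\zeta)-\operatorname{Re}\zeta]-\sqrt{-1}\operatorname{Im}\zeta.$$

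Otherwise $\chi(\zeta)\ge a_{i+1}$, and we replace the first two terms by $-(i+1-v_m)(a_{i+1}-a_i)$ and $a_{i+1}-\chi(\zeta)$. In both cases, all four terms are slowly varying and the first two have the same sign. By (11), the sum of their moduli is at most $10|H_m-\zeta|$. Hence $H_m-\zeta$ is slowly varying, and so is the pullback $\gamma_P\prod(H_m-\zeta)$ of $P$. ∎

**Lemma 4.** *Let $f(y,s)$ be a continuous semialgebraic mapping on $\mathbb R^m\times[0,\infty)$ that is of class $C^\infty$ for $s>0$, and let $2\le r\le\infty$. There exist a set $Y=L[-1,1]^m$ with $L$ arbitrarily close to the identity, a box $V\subset\mathbb R^m$, and $C^r$ mappings $y:V\times[0,1]\to Y$ and $s:[0,1]\to[0,1]$, semialgebraic if $r<\infty$, such that:*

(i) *$s(0)=s'(0)=0$, and $s(\sigma)>0$ for $\sigma>0$;*

(ii) *$y(\cdot,\sigma)$ is a diffeomorphism of $V$ onto $Y$ for $\sigma>0$;*

(iii) *the mapping $\bigl(y(v,\sigma),f(y(v,\sigma),s(\sigma))\bigr)$ is of class $C^r$, and its derivative in $\sigma$ vanishes at $\sigma=0$.*

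**Proof.** Apply Lemma 3, with $s_0<1$, to the coordinates $y_j$ and the components of $f$ (extended by zero for $s<0$). Let $g$ be one of the pullbacks. It is continuous and semialgebraic on $\Omega$, so it is Hölder with some exponent $2\theta>0$. On each cell,

$$|\partial^\beta g(v)|\prod_i\langle v_i\rangle^{\beta_i}\le C_\beta\langle v_j\rangle^\theta\quad\text{whenever }\beta_j>0.\tag{12}$$

To see this, subtract from $g$ the same function with its $j$th argument frozen at $v_j$, and rescale $D_c(v)$ to the unit polydisk. The resulting holomorphic function $\Delta$ is uniformly bounded. On the real cube $[-1/2,1/2]^{m+1}$, its derivatives of each order are bounded by Cauchy's estimates, while $\Delta=O(\langle v_j\rangle^{2\theta})$. The interpolation inequality $\|\Delta\|_{C^l}\le C_l\|\Delta\|_{C^0}^{1/2}\|\Delta\|_{C^{2l}}^{1/2}$ gives (12).

Put $\kappa(t)=e^{-1/t}$ if $r=\infty$. Otherwise, put $\kappa(t)=t^M$ with a large integer $M$. Define

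$$\omega(t)=\frac{\kappa(t)}{\kappa(t)+\kappa(1-t)}\quad(0\le t\le1),\qquad\omega(t+1)=\omega(t)+1,$$

and apply $\omega$ to vectors coordinatewise. We have $\langle\omega(t)\rangle\le C\kappa(\langle t\rangle)$ and $|\omega^{(l)}(t)|\le C_l\langle\omega(t)\rangle\langle t\rangle^{-2l}$ for $l\ge1$. The chain rule and (12) give, for $\alpha\neq0$,

$$|\partial^\alpha(g\circ\omega)(v)|\le C_\alpha t^{-2|\alpha|}\kappa(t)^\theta,\qquad t=\min\{\langle v_j\rangle:\alpha_j>0\}.$$

For large $M$, the right-hand side is bounded and tends to zero with $t$ for all $|\alpha|\le r+1$. Thus $g\circ\omega$ is of class $C^r$ on each closed cell. On a facet $v_j\in\mathbb Z$, its derivatives with $\alpha_j>0$ vanish, and the others are determined by its restriction to the facet. Consequently, $g\circ\omega$ is of class $C^r$ on $\Omega$, and its derivative in $v_0$ vanishes at $v_0=0$.

Now write the points of $\Omega=[0,1]\times V$ as $(\sigma,v)$, and set

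$$h=H\circ\omega,\quad s=s_0\omega(\sigma),\quad\iota_j(v)=2v_j/N_j-1,\quad y=L[(1-\kappa(s))h+\kappa(s)\iota].$$

For $\sigma>0$, the $j$th component of the bracket depends only on $\sigma,v_1,\dots,v_j$. It has a positive derivative in $v_j$ and maps $[0,N_j]$ onto $[-1,1]$. This proves (ii), and (i) is clear.

We have already proved (iii) with $Lh$ in place of $y$. The corrections are $y-Lh=\kappa(s)L(\iota-h)$ and

$$f(y,s)-f(Lh,s)=\kappa(s)\int_0^1\nabla_yf(Lh+t(y-Lh),s)\,L(\iota-h)\,dt.$$

Since $f$ is semialgebraic, each of its derivatives is bounded on $Y\times(0,s_0]$ by a constant times a negative power of $s$ that does not depend on $M$. After increasing $M$ if necessary, all derivatives of the corrections up to order $r$ tend to zero uniformly as $\sigma\to0$. This proves (iii). ∎

## 5. THE EXISTENCE OF AN ADMISSIBLE CHANGE OF VARIABLES

**Theorem 2.** *Let $U\subset\mathbb R^m$ be a semialgebraic convex body, and let $2\le r\le\infty$. The following statements are equivalent:*

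(i) *some polytope has an admissible mapping onto $U$;*

(ii) *conditions (C1) and (C2) hold at every point of $U$;*

(iii) *$\mu<\infty$, and the cube of dimension $(m+1)(\mu+3)$ has an admissible $C^r$ mapping onto $U$, which is semialgebraic if $r<\infty$.*

**Proof.** Only the implication from (ii) to (iii) remains. After a translation and a dilation, $0\in\operatorname{int}U$ and $U$ lies in the ball of radius $1/4$. Apply Lemma 4 to the mapping $f$ of Lemma 2. Choose $L$ so that $1/2\le\|y\|\le2\sqrt m$ on $\partial Y$. Then $q\ge4$ on $\partial Y$.

Put $\bar\tau=\max_Yq$ and $W=[0,\varepsilon]^k$. For $(y,w,\tau)\in Y\times W\times[0,\bar\tau]$, let $\sigma=\sum w_i$ and $s=s(\sigma)$, and define

$$\hat y=y+\sum_iw_i\tilde b_i(y,s),\qquad\hat t=\tilde q(y,s)+\sum_iw_i\tilde\lambda_i(y,s)+K\sigma^2+\tau.\tag{13}$$

We first choose $K$ large and then $\varepsilon$ small. The constants in the $O$-terms below do not depend on these choices. Note that $s=O(\sigma^2)$ and $s'(\sigma)=O(\sigma)$.

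Let $\Pi(\hat y,\hat t)=2\hat y/(1+\hat t)$. Define $F(v,w,\tau)=\Pi(\hat y,\hat t)$ by substituting $y=y(v,\sigma)$ in (13). Its domain $X=V\times W\times[0,\bar\tau]$ is a box of dimension $m+k+1=(m+1)(\mu+3)$.

*The inclusion $F(X)\subset U$.* Put $b=\sum w_ib_i(y)$. For small $\varepsilon$, we have $y+b\in B$. Convexity and Lemma 1 give

$$q(y+b)-q(y)\le q'(y+b,b)\le\sum_iw_i\,q'(y+b,b_i(y))\le\sum_iw_i\lambda_i(y)+O(\sigma^2).$$

Since $f(y,s)=f(y,0)+O(\sigma^2)$, we obtain $q(\hat y)\le\hat t$ for large $K$. Hence $\hat t\ge0$ and $p(F)\le2p(\hat y)/(1+p^2(\hat y))\le1$. By Lemma 4, $F$ is of class $C^r$ and is semialgebraic if $r<\infty$.

Next, we verify that

$$U-F(x)\subset\nabla F(x)T_X(x)\quad\forall x\in X.\tag{14}$$

*The case $w=0$.* Here $(\hat y,\hat t)=(y,q(y)+\tau)$. By Lemma 4(iii), the derivative of $(\hat y,\hat t)$ in $w_i$ is $(b_i(y),\lambda_i(y))$. The images of feasible directions therefore contain $E(y)$. If $\tau>0$, they also contain $(0,-1)$, and so fill $\mathbb R^{m+1}$. In either case, they contain $(u,1)-(\hat y,\hat t)$ for every $u\in U$, because $q(u)\le1$. Now (14) follows from the identity

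$$\nabla\Pi(\hat y,\hat t)\,[(u,1)-(\hat y,\hat t)]=\frac{2}{1+\hat t}\,[u-\Pi(\hat y,\hat t)].$$

*The case $w\ne0$.* By Lemma 4(ii), we may use $(y,w,\tau)\in Y\times W\times[0,\bar\tau]$ as coordinates. We denote the components of a direction by dots. Since $\partial\hat y/\partial y=I+O(\sigma)$, the derivative of $(\hat y,\hat t)$ with respect to $(y,\tau)$ is invertible. Thus $\nabla F$ maps the directions with $\dot w=0$ onto $\mathbb R^m$.

It suffices to find a vector in the kernel of $\nabla F$ such that

$$\dot w\in T_W(w),\qquad(\dot y,\dot\tau)\in\operatorname{int}T_{Y\times[0,\bar\tau]}(y,\tau).\tag{15}$$

Indeed, adding a large multiple of this vector makes any direction with $\dot w=0$ feasible, so that $\nabla F(x)T_X(x)=\mathbb R^m$.

Suppose first that $\tau=0$ and $y\in\operatorname{int}Y$. Take $\dot w=-w/\sigma$, and choose $(\dot y,\dot\tau)$ so that the derivative of $(\hat y,\hat t)$ vanishes. Then $\dot y=\sum(w_i/\sigma)\tilde b_i+O(\sigma)$, and (10) gives

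$$\dot\tau=2K\sigma+\sum_i\frac{w_i}{\sigma}\bigl(\tilde\lambda_i-\tilde b_i^{\mathrm T}\nabla_y\tilde q\bigr)+O(\sigma)\ge2K\sigma-O(\sigma)>0$$

for large $K$. Thus (15) holds.

In all other cases, take $\dot w=0$, and choose $(\dot y,\dot\tau)$ so that the derivative of $(\hat y,\hat t)$ equals $-(\hat y,1+\hat t)$. This vector lies in the kernel of $\nabla\Pi$. By (10),

$$\dot y=-y+O(\sigma),\qquad\dot\tau=q(y)-1-\tau-K\sigma^2+O(\sigma).$$

For small $\varepsilon$, we have $y+\dot y\in\operatorname{int}Y$. Moreover, $\dot\tau<0$ if $\tau=\bar\tau$, and $\dot\tau>0$ if $\tau=0$ and $y\in\partial Y$. Again (15) holds, and (14) is proved.

*Surjectivity.* Given $u\in U$, let $x$ minimize $\|F(x)-u\|^2$ on $X$. By (14), $u-F(x)=\nabla F(x)z$ for some $z\in T_X(x)$. The derivative of the objective in the direction $z$ is $-2\|F(x)-u\|^2$, so $F(x)=u$. ∎

**Corollary.** *Let the compact set $U$ be defined by finitely many inequalities $g_i(u)\le0$. Assume that the $g_i$ are semialgebraic $C^2$ functions, convex on a convex neighborhood of $U$, and that all $g_i(u^0)<0$ for some $u^0$. Then statement (iii) of Theorem 2 holds.*

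**Proof.** Under the Slater condition, $T_U(u)$ is given by the linearized active constraints, so it is polyhedral. For $d\in T_U(u)$, Taylor's formula gives $u+td+Kt^2(u^0-u)\in U$ if $K$ is large and $t>0$ is small. ∎

Let $n(U)$ be the least dimension of a cube that has an admissible mapping onto $U$. Every tangent cone of the $n$-dimensional cube is generated by $n+1$ vectors. Hence, for semialgebraic bodies satisfying (C1) and (C2),

$$\mu-1\le n(U)\le(m+1)(\mu+3).\tag{16}$$

The factor of order $m$ cannot be removed.

**Theorem 3.** *For all $m\ge4$ and $N\ge3$, there is a body $U\subset\mathbb R^m$ satisfying the assumptions of the corollary such that*

$$\mu(U)\le N+3m,\qquad n(U)\ge(m-3)(N-2).$$

*In particular, the ratio of $n(U)$ to the upper bound in (16) tends to one as $m\to\infty$ and $N/m\to\infty$.*

**Proof.** Put $l=m-3$ and write $u=(z,\theta,t)\in\mathbb R^2\times\mathbb R^l\times\mathbb R$. Let $h$ be the support function of a convex $N$-gon that contains the origin in its interior and has no edge orthogonal to $e=(1,0)$. Define $U=\{u:\Theta(u)\le1\}$, where

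$$\Theta(u)=\|u\|^2+\epsilon t^2\sum_{j=1}^lW_j(\theta)\,h(z-\theta_je),\qquad W_j(\theta)=\prod_{i<j}(\theta_j-\theta_i)^2.$$

The set $U$ lies in the unit ball. The function $\Theta$ is a maximum of finitely many polynomials that vanish at the origin and, for small $\epsilon>0$, are convex on the ball of radius 2. Thus the corollary applies.

At a boundary point, $N_U(u)$ is the conic hull of $\partial\Theta(u)$. For $t=0$, it is a ray. For $t\ne0$, the polytope $\partial\Theta(u)$ has a constant nonzero last coordinate and is a translate of

$$\epsilon t^2\sum_jW_j(\theta)\,\{(a,-(a^{\mathrm T}e)e_j,0):a\in\partial h(z-\theta_je)\},\tag{17}$$

where $e_j$ is the $j$th unit vector of $\mathbb R^l$.

At most one summand is a polygon, since $\theta_i=\theta_j$ with $i<j$ implies $W_j=0$. The other summands are points or segments. If the $j$th summand is a segment, the coordinate $\theta_j$ varies along it and along no other summand. Hence (17) is affinely isomorphic to the product of its summands, and $N_U(u)$ has at most $N+2l$ facets. The cone $T_U(u)$ needs one generator for each facet and at most $m$ more for its lineality space. Therefore, $\mu\le N+3m$.

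Let $\Gamma_j$ be the set of boundary points at which $t>0$, the numbers $\theta_1,\dots,\theta_j$ are distinct, $\theta_j=\dots=\theta_l$, and $z=\theta_je$. The set $\Gamma_1$ contains $(0,0,1)$. For $u\in\Gamma_j$, only the $j$th summand of (17) is not a point, so $\partial\Theta(u)$ is an $N$-gon. If $j<l$, shift $\theta_{j+1},\dots,\theta_l$ by the same small number and adjust $z$ and $t$. This gives points $u'\in\Gamma_{j+1}$ that tend to $u$, and the diameter of $\partial\Theta(u')$ tends to zero with $W_{j+1}$.

Let $F$ be an admissible mapping of an $n$-dimensional cube onto $U$. We prove by induction that some $u\in\Gamma_j$ has the following property: the vector $\nabla F^{\mathrm T}(x)c$ has at least $j(N-2)$ nonzero coordinates for all $x\in F^{-1}(u)$ and $c\in\partial\Theta(u)$.

The normal cones of a cube are given by sign conditions on coordinates. By (5), whenever $\partial\Theta(F(x))$ is an $N$-gon, each of its edges is the zero set, within the polygon, of one coordinate of $\nabla F^{\mathrm T}(x)c$. A point $c$ lies on at most two edges, so at least $N-2$ of these $N$ coordinates are nonzero. This proves the assertion for $j=1$.

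Suppose that it holds for $u\in\Gamma_j$, and take $u'\in\Gamma_{j+1}$ sufficiently close to $u$. For every $x'\in F^{-1}(u')$, at least $j(N-2)$ coordinates of $\nabla F^{\mathrm T}(x')c$ vanish nowhere on $\partial\Theta(u')$. Otherwise, along a subsequence, $x'$ would tend to a point of $F^{-1}(u)$ and the polygons would shrink to a point of $\partial\Theta(u)$, contradicting the property of $u$. These coordinates differ from the $N$ coordinates that define the edges. This gives $(j+1)(N-2)$ nonzero coordinates. For $j=l$, we obtain $n\ge l(N-2)$. ∎

## 6. THE METHOD OF LOCAL CONVEX MAJORANTS

In notation (6), the majorant of [1] is

$$\psi(x,z)=\max_{v\in U}\{\ell(v)+c^{\mathrm T}(v)\nabla F(x)z\}+R\|z\|^2.$$

Fix $\delta>0$ and put $Z(x)=\{z:\|z\|\le\delta,\ x+z\in X\}$. For $C^2$ data, Taylor's formula provides $R>0$ such that $\varphi(x+z)\le\psi(x,z)$ for all $x\in X$ and $z\in Z(x)$. The method sets $x^{k+1}=x^k+z^k$, where $z^k$ minimizes $\psi(x^k,\cdot)$ on $Z(x^k)$.

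**Theorem 4.** *Let $F$ be admissible, let $Q$ be monotone and of class $C^2$, and let $R$ be chosen as above. For every $x^0\in X$, we have $\varphi(x^k)\to0$, so all limit points of $\{F(x^k)\}$ solve (1). If $F$ is semialgebraic, then $\varphi(x^k)=O(k^{-\gamma})$, where $\gamma>0$ depends only on $F$.*

**Proof.** Consider the continuous nonnegative functions

$$\alpha(x,c)=\max_{y\in X}c^{\mathrm T}\nabla F(x)(x-y),\qquad\beta(x,c)=\max_{v\in U}c^{\mathrm T}(F(x)-v).$$

By (5), $\alpha=0$ implies $\beta=0$. By the minimax theorem, there is $v^k\in U$ such that, with $c^k=c(v^k)$,

$$\varphi(x^{k+1})\le\psi(x^k,z^k)=\ell(v^k)+\min_{z\in Z(x^k)}\{(c^k)^{\mathrm T}\nabla F(x^k)z+R\|z\|^2\}.$$

The vectors $c^k$ and the numbers $\alpha_k=\alpha(x^k,c^k)$ are bounded. Take $z=2\eta\alpha_k(y-x^k)$, where $y$ attains the maximum in $\alpha_k$ and $\eta>0$ is a sufficiently small constant. This shows that the minimum is at most $-\eta\alpha_k^2$. Using $\ell(v^k)\le\varphi(x^k)$ and (7), we obtain

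$$\eta\alpha_k^2\le\varphi(x^k)-\varphi(x^{k+1}),\qquad\varphi(x^{k+1})\le\beta(x^k,c^k).\tag{18}$$

Hence $\alpha_k\to0$. By compactness, $\beta(x^k,c^k)\to0$, and so $\varphi(x^k)\to0$.

If $F$ is semialgebraic, the Łojasiewicz inequality gives $\beta\le C\alpha^{2\gamma}$ for $\|c\|\le1$. By homogeneity, the same exponent works on every bounded set of vectors $c$. Then (18) implies

$$\varphi(x^{k+1})^{1/\gamma}\le C'[\varphi(x^k)-\varphi(x^{k+1})].$$

Summing and using the monotonicity of $\varphi(x^k)$, we get $k\,\varphi(x^k)^{1/\gamma}\le C'\varphi(x^0)$. ∎

If a $C^2$ mapping $F$ of $X$ onto $U$ is not admissible, Theorem 1 provides a constant operator and a stationary point that is not a solution. The method started at this point does not move.

## 7. EXAMPLES

*The quarter disk.* The substitution $u_i=\sqrt{x_i}$ used in [1] is not differentiable on two sides of the triangle $x\ge0$, $x_1+x_2\le1$. The mapping $F(x)=x/\sqrt{1-2x_1x_2}$ is a diffeomorphism of the same triangle onto the same quarter disk, with inverse $u/\sqrt{1+2u_1u_2}$. It is therefore admissible.

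*Polygons and simple polytopes.* Every planar convex body has $\mu=3$. Thus every polygon, and every planar body satisfying the assumptions of the corollary, is an admissible image of the 18-dimensional cube. By contrast, a polytope that maps linearly onto a generic $N$-gon has at least $\sqrt{2N}$ facets (see [15]). For a simple polytope in $\mathbb R^m$, we have $\mu=m+1$, so $(m+1)(m+4)$ variables suffice regardless of the number of facets.

*Norm balls and semidefinite constraints.* For rational $p\ge1$ and $m\ge2$, the $l_p$ ball is an admissible image of a polytope if and only if $p=1$ or $p\ge2$. These cases are covered by the corollary. For $1<p<2$, the distance from $(1,t,0,\dots,0)$ to the ball has order $t^p$, which violates (C2). Condition (C1) fails for the set of positive semidefinite matrices of order at least three with unit trace, taken in its affine hull. In these two negative cases, no number of additional variables helps.

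*A set that is not semialgebraic.* The semialgebraic assumption cannot be dropped from Theorem 2 or the corollary when $r=\infty$. Take a Cantor set of positive measure in $[0,1]$ and a compactly supported $C^\infty$ function $g$ with a simple zero in each of its bounded gaps. For small $\epsilon>0$, the body

$$U=\{u\in\mathbb R^2:u_1^2+\epsilon|g(u_1)|\le u_2\le2\}$$

is defined by three convex $C^\infty$ inequalities that satisfy the Slater condition. Hence (C1) and (C2) hold.

Suppose that $F$ is a $C^\infty$ mapping of a polytope $X$ onto $U$. Let $\Sigma$ be the compact set of points $x$ at which $\nabla F(x)$ vanishes on the directions of the smallest face containing $x$. By Sard's theorem, applied to each face, $F_1(\Sigma)$ has measure zero. On the other hand, each simple zero of $g$ gives a corner of $U$. The tangent cone at a corner contains no line, so all its preimages lie in $\Sigma$. The compact set $F_1(\Sigma)$ thus contains these zeros and, with them, the Cantor set. This contradiction shows that no such $F$ exists.
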